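\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\prob}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\IND}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Robust estimation by $U$-statistics:\\ when Gaussian noise is least favorable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the mean of a random variable, a random vector or a $U$-statistic, robust estimators give guarantees of Gaussian type under a finite variance assumption. We show that there is a general principle of this kind. To any statistic of a Gaussian location model we attach a sum of $U$-statistics that has the same mean and no larger variance under every distribution obeying a second moment bound. As a consequence, every testing problem about a mean in $\R^d$ that is solved with error $\delta$ by $\nu$ Gaussian observations is solved by $(1+o(1))\nu$ arbitrary observations with no larger covariance, as $\delta\to0$ with $d+\log(1/\delta)=o(\nu)$. For bounded parameter sets the loss does not depend on the dimension. Mean squared errors, deviation bounds for arbitrary functionals and mutual information transfer as well. The condition on the dimension is sharp in the exponent: for every $a<1$, some problem is solved by $d^a$ Gaussian observations and needs polynomially more non-Gaussian ones with the same mean and covariance. We give an application to clustering.
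\end{abstract}

\section{Introduction}
\label{sec:intro}

Much of the recent work on heavy-tailed data is guided by the expectation that whatever accuracy and confidence can be reached with Gaussian observations can also be reached with observations of finite variance. This has been confirmed one problem at a time, each time with an estimator built for the purpose. We ask whether it holds for all problems at once.

The setting is as follows. Let $X,X_1,\ldots,X_n$ be i.i.d.\ random vectors in $\R^d$ with distribution $P$ and mean $\mu$, and suppose only that
\begin{equation}
\label{eq:cov}
\Cov(X)\preceq I~.
\end{equation}
Any other known positive definite bound reduces to this one by a linear map. The coordinates of $X$ may be dependent, and the law of the noise $X-\mu$ may vary with $\mu$. The benchmark is a sample of size $\nu$ from $\mathcal N(\mu,I)$ or, by sufficiency, the single vector
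\begin{equation}
\label{eq:gauss}
Y=\mu+Z/\sqrt{\nu}~,\qquad Z\sim\mathcal N(0,I)~.
\end{equation}
Throughout, $|\cdot|$ is the Euclidean norm, $C$ denotes numerical constants, and $t=\log(1/\delta)$.

For $d=1$, the median-of-means estimator of \cite{NY83} is within $C\sqrt{t/n}$ of $\mu$ with probability $1-\delta$, and the estimator of \cite{Cat12} attains the Gaussian constant when $t=o(n)$. In any dimension, \cite{LM19} constructed an estimator such that, with probability $1-\delta$,
\begin{equation}
\label{eq:LM}
|\wh\mu-\mu|\le C\sqrt{(d+t)/n}~.
\end{equation}
\cite{JL16} treated the nonlinear functionals $m_h=\E h(X_1,\ldots,X_m)$. If the kernel $h$ has variance $\sigma^2$ and is degenerate of order $q-1$, their median of decoupled $U$-statistics has error of order $\sigma(t/n)^{q/2}$, as a Gaussian chaos of order $q$ does.

Each of these results uses the form of the target. A general procedure for the model (\ref{eq:gauss}), such as a posterior mean or a sum of thresholded coordinates, relies on the exact law of $Z$. Medians over blocks do not remove this reliance, since they need a procedure that already works on each heavy-tailed block. They also multiply the sample size by $t$, while the Gaussian sample size often depends on $t$ only additively.

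We show that every Gaussian procedure can nevertheless be imitated. The simplest statement concerns tests. Given arbitrary sets $\Theta_0,\Theta_1\subset\R^d$, let $\nu(\delta)$ be the least number of observations from $\mathcal N(\mu,I)$ with which $\mu\in\Theta_0$ can be tested against $\mu\in\Theta_1$ with all error probabilities at most $\delta$. Let $n(\delta)$ be the same number when the test must work for every $P$ satisfying (\ref{eq:cov}). Tests may be randomized. We prove that, for $t\ge3$,
\begin{equation}
\label{eq:main}
\nu(\delta)\le n(\delta)\le\left(1+\frac{14}{t}\right)\nu(\delta)+C\left(\sqrt{\nu(\delta)(d+t)}+t\right)~.
\end{equation}
If the two sets lie in a ball of radius $R$, then $d$ can be removed at the price of multiplying $\nu(\delta)$ by $1+R^2$. These bounds come from an exact inequality, Theorem \ref{thm:main}, which also transfers the mean squared error and the deviation bounds of an estimator of any functional of $\mu$ (Theorem \ref{thm:risks}). Theorem \ref{thm:lower} shows where the principle ends: for every $a<1$ it fails, by a polynomial factor, for some problem with $\nu(\delta)\le d^a$.

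The idea can be seen in the following example.

\medskip\noindent{\bf Example.}
In the model (\ref{eq:gauss}), $|Y|^2-d/\nu$ is an unbiased estimator of $|\mu|^2$. Its counterpart for general data is the $U$-statistic with kernel $\ip{x_1}{x_2}$, which has the same mean and, for $n=\nu$, at most about the same variance. It does not inherit the tails, and \cite{JL16} use this kernel, with $d=1$, to exhibit the fragility of $U$-statistics. Thresholding it therefore gives a poor test of $\mu=0$.

Now reverse the two operations. Start from the Gaussian test $\phi(Y)=\IND{|Y|^2>c}$ of level $\delta$, expand its power function $\mu\mapsto\E\phi(Y)$ in a Taylor series, and estimate each term by a $U$-statistic. Again only two moments are inherited. But under the null hypothesis the second moment of $\phi(Y)$ is $\delta$, so Chebyshev's inequality gives a test of level $4\delta$, however small $\delta$ is. The form of $\phi$ plays no role in this argument.
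\medskip

Estimators with Gaussian guarantees have a large literature. For the real mean see \cite{DLLO16}, \cite{LV22}, \cite{Min24} and \cite{PZ26}. For vectors see also \cite{Hop20}, and for $U$-statistics and kernel methods see \cite{MW20}, \cite{LCB19} and \cite{LSML19}. We know of no earlier result that covers arbitrary hypotheses or functionals.

The ingredients of our construction are classical. Taylor expansions with unbiasedly estimated terms were used for smooth functionals by \cite{INK87}. Products over a Poisson number of observations form the ``Poisson estimator'' of Monte Carlo theory \citep{BPRF06}. The isometry between Poissonized $U$-statistics and Wiener chaos, which lies behind Theorem \ref{thm:main}, was used by \cite{DM83} to prove limit theorems. Among comparisons of noise distributions, \cite{Kun21} compares low-degree likelihood ratios within a class of exponential families, and \cite{LBP24} use signed kernels to pass from certain known noise laws to other laws. In information theory, Gaussian noise is known to be the worst for Gaussian inputs \citep{DC01} and for the capacity of networks \citep{SA13}, but not for binary inputs \citep{SV92}.

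Section \ref{sec:main} defines the statistic. Section \ref{sec:poisson} proves the exact inequality, Section \ref{sec:fixed} derives tests and estimators from it, and Section \ref{sec:lower} contains the lower bounds. Kernels of order $m$ and functionals of a density are treated in Section \ref{sec:kernels}, and clustering in Section \ref{sec:clust}. The Appendix collects the tools and the remaining proofs.

\section{Robust estimation by $U$-statistics}
\label{sec:main}

Let $H$ be a separable Hilbert space and let $\phi:\R^d\to H$ be measurable, of at most polynomial growth. We think of $\phi(Y)$ as a statistic in the model (\ref{eq:gauss}), where $\nu$ may be any positive number. Its mean function
\[
F(x)=\E\,\phi\big(x+Z/\sqrt\nu\big)
\]
is infinitely differentiable. The construction has two parameters, a center $x_0\in\R^d$ and an intensity $\lambda>0$. Let $N$ be a Poisson variable of mean $\lambda$, independent of $X_1,X_2,\ldots$, and define
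\begin{equation}
\label{eq:defT}
T\phi=\sum_{k=0}^N\frac{1}{\lambda^k}\sum_{1\le i_1<\cdots<i_k\le N}D^kF(x_0)\,[X_{i_1}-x_0,\ldots,X_{i_k}-x_0]~.
\end{equation}
The term $k=0$ is $F(x_0)$, and the $k$-th term is a multiple of a $U$-statistic of order $k$. The map $T$ is linear, fixes constants, and commutes with bounded linear maps between Hilbert spaces. It does not preserve positivity.

Two drawbacks should be noted. Unlike the median-of-means estimator, $T$ requires a known bound on the covariance. Also, (\ref{eq:defT}) has $2^N$ terms, and we make no claim of computational efficiency.

\subsection{An exact inequality for a Poisson number of observations}
\label{sec:poisson}

\begin{theorem}
\label{thm:main}
Assume that
\begin{equation}
\label{eq:second}
\E\,(X-x_0)(X-x_0)^{\top}\preceq\frac{\lambda}{\nu}\,I~.
\end{equation}
Then, for every $\phi$ as above and every $c\in H$,
\[
\E\,T\phi=\E\,\phi(Y)\qquad\text{and}\qquad\E\|T\phi-c\|^2\le\E\|\phi(Y)-c\|^2~.
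\]
\end{theorem}

Under (\ref{eq:cov}), condition (\ref{eq:second}) holds as soon as $\lambda\ge(1+|\mu-x_0|^2)\nu$. There is no remainder term and no dependence on $d$.

The theorem has the following information-theoretic form, proved in the Appendix. It says that the Poisson sample is \emph{less noisy} than $Y$ in the sense of \cite{KM77}.

\begin{cor}
\label{cor:info}
Let $(W,P)$ be a random pair, where $P$ is a distribution on $\R^d$ that satisfies (\ref{eq:second}) almost surely. Given $(W,P)$, draw $X_1,\ldots,X_N$ from $P$ and draw $Y$ from (\ref{eq:gauss}), with $\mu$ the mean of $P$. Then the mutual informations satisfy
\[
I(W;N,X_1,\ldots,X_N)\ge I(W;Y)~.
\]
\end{cor}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By translating, and replacing $\phi$ by $\phi-c$, we may assume that $x_0=0$ and $c=0$. By expanding in an orthonormal basis of $H$, we may assume that $\phi$ is scalar. We allow it to be complex. Write $M=\E XX^\top$.

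Consider first $\phi_a(y)=e^{i\ip{a}{y}}$ for $a\in\R^d$. Then $F(x)=e^{i\ip ax-|a|^2/(2\nu)}$, and (\ref{eq:defT}) factorizes:
\[
T\phi_a=e^{-|a|^2/(2\nu)}\prod_{j=1}^N\left(1+\frac{i\ip{a}{X_j}}{\lambda}\right)~.
\]
For every integrable $g$ we have $\E\prod_{j\le N}g(X_j)=\exp\big(\lambda(\E g(X)-1)\big)$. Applying this to $g(x)=(1+i\ip ax/\lambda)(1-i\ip bx/\lambda)$ gives
\begin{equation}
\label{eq:gram}
\E\,T\phi_a\,\overline{T\phi_b}=\exp\left(i\ip{a-b}{\mu}-\frac{|a|^2+|b|^2}{2\nu}+\frac{\ip{a}{Mb}}{\lambda}\right)~.
\end{equation}
By (\ref{eq:second}), there are independent vectors $G\sim\mathcal N(0,M/\lambda)$ and $G',G''\sim\mathcal N(0,I/\nu-M/\lambda)$. Both $Y'=\mu+G+G'$ and $Y''=\mu+G+G''$ have the law of $Y$, and their cross-covariance is $M/\lambda$. The right-hand side of (\ref{eq:gram}) is therefore $\E\,\phi_a(Y')\overline{\phi_b(Y'')}$. By linearity, for all $\phi,\phi'$ in the span $\mathcal T$ of the functions $\phi_a$,
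\[
\E\,T\phi\,\overline{T\phi'}=\E\,\phi(Y')\,\overline{\phi'(Y'')}~.
\]
Taking $\phi'=1$ gives the identity for the mean. Taking $\phi'=\phi$ and using the Cauchy--Schwarz inequality gives $\E|T\phi|^2\le\E|\phi(Y)|^2$. This proves the theorem on $\mathcal T$.

Now let $\phi$ be general and write $\gamma_x=\mathcal N(x,I/\nu)$. The space $\mathcal T$ is dense in $L_2(\gamma_0+\gamma_\mu)$, since a finite complex measure with vanishing Fourier transform is zero. Choose $\phi^{(l)}\in\mathcal T$ converging to $\phi$ in this space. By the inequality just proved, $T\phi^{(l)}$ is a Cauchy sequence in mean square. Differentiating the Gaussian density shows that $D^kF(0)[x_1,\ldots,x_k]=\int\phi\,p\,d\gamma_0$ for a polynomial $p$ that does not depend on $\phi$. Hence $T\phi^{(l)}\to T\phi$ for every realization of the sample. The limit in mean square is thus $T\phi$, and both assertions pass to the limit.
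\end{proof}

\subsection{Tests and estimators for a fixed sample size}
\label{sec:fixed}

To use Theorem \ref{thm:main} with $n$ observations, we need $N\le n$ and a center close to $\mu$.

\begin{prop}
\label{prop:fixed}
Let $\nu>0$ and $\delta\in(0,1/2)$. Assume (\ref{eq:cov}) and one of the following:
\begin{itemize}
\item[(i)] $|\mu|\le R$ for a known $R$, and $n\ge\lambda+\sqrt{2\lambda t}+t$, where $\lambda=(1+R^2)\nu$;
\item[(ii)] $n\ge\nu+C\big(\sqrt{\nu(d+t)}+t\big)$, for a suitable numerical constant $C$.
\end{itemize}
Then there is a map $T$ of the form (\ref{eq:defT}), computed from $X_1,\ldots,X_n$ and independent randomization, and an event $\Ev$ of probability at least $1-\delta$, such that for all $H$, $\phi$ and $c\in H$,
\begin{equation}
\label{eq:transfer}
\E\left[\|T\phi-c\|^2\,\mathbf 1_{\Ev}\right]\le\E\|\phi(Y)-c\|^2~.
\end{equation}
\end{prop}

\begin{proof}
In case (i), take $x_0=0$ and $\Ev=\{N\le n\}$, and use the empty sample if $N>n$. The claim follows from Theorem \ref{thm:main} and the Poisson tail bound (\ref{eq:poistail}).

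In case (ii), let $C_0$ be the constant of Theorem \ref{thm:LM} in the Appendix. Let $x_0$ be the estimator of that theorem, computed from the first $n_1=\lceil\sqrt{\nu(d+t)}+C_0t\rceil$ observations. With probability at least $1-\delta/2$,
\[
|x_0-\mu|^2\le R^2:=C_0\sqrt{(d+t)/\nu}~.
\]
Form (\ref{eq:defT}) from the remaining observations, with $\lambda=(1+R^2)\nu=\nu+C_0\sqrt{\nu(d+t)}$, again using the empty sample if they are too few. Since $\sqrt{\lambda t}$ is at most a constant times $\sqrt{\nu(d+t)}+t$, (\ref{eq:poistail}) gives $\prob{N>n-n_1}\le\delta/2$ when $C$ is large enough. Put $\Ev=\{|x_0-\mu|\le R,\ N\le n-n_1\}$ and apply Theorem \ref{thm:main} conditionally on $x_0$.
\end{proof}

The dimension enters only through the preliminary estimator. If the parameter set admits a better one, it can be used instead.

Although (\ref{eq:transfer}) concerns second moments, it controls probabilities of large errors, because $\phi$ is arbitrary. In the next theorem $\psi=\psi(\mu)$ is any target.

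\begin{theorem}
\label{thm:risks}
Under the assumptions of Proposition \ref{prop:fixed}, let $\wh\psi=\wh\psi(Y)$ be any estimator in the Gaussian model. In each of the following cases there is a randomized estimator $\wt\psi=\wt\psi(X_1,\ldots,X_n)$ for which the stated bound holds for every $P$ satisfying these assumptions.
\begin{itemize}
\item[(a)] If $\wh\psi$ and $\psi$ take values in a closed convex subset of $H$ of diameter $B$, then
\[
\E\|\wt\psi-\psi\|^2\le\E\|\wh\psi-\psi\|^2+B^2\delta~.
\]
\item[(b)] If they take values in a countable set, then
\[
\prob{\wt\psi\ne\psi}\le4\,\prob{\wh\psi\ne\psi}+\delta~.
\]
\item[(c)] If they are real, and $r>0$ and $\varepsilon\in(0,1]$ are given, then
\[
\prob{|\wt\psi-\psi|>(1+\varepsilon)r}\le\frac{24}{\varepsilon}\,\prob{|\wh\psi-\psi|>r}+\delta~.
\]
\item[(d)] If they take values in $H$, and $r>0$ and $\alpha\in(0,1)$ are given, then
\[
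\prob{\|\wh\psi-\psi\|>r}\le\alpha\quad\text{implies}\quad\prob{\|\wt\psi-\psi\|>200\,r}\le600\sqrt\alpha+\delta~.
\]
\end{itemize}
\end{theorem}

The comparison holds at each $\mu$ separately, so oracle inequalities are transferred along with minimax bounds. We do not obtain a comparison for arbitrary loss functions.

\begin{proof}
(a) Let $\wt\psi$ be the projection of $T\wh\psi$ onto the convex set. Projection does not increase the distance to $\psi$. Use (\ref{eq:transfer}) on $\Ev$ and the bound $B^2$ on its complement.

(b) Let $(e_a)$ be an orthonormal family indexed by the possible values, and put $\phi=e_{\wh\psi}$. At most one $a$ satisfies $\|T\phi-e_a\|^2<1/2$. Let $\wt\psi$ be this value if it exists, and any fixed value otherwise. By Markov's inequality and (\ref{eq:transfer}),
\[
\prob{\wt\psi\neq\psi,\ \Ev}\le2\,\E\|\phi(Y)-e_\psi\|^2=4\,\prob{\wh\psi\ne\psi}~.
\]

(c) For $a$ in the grid $\varepsilon r\mathbb Z$, put $\phi_a=\IND{|\wh\psi-a|\le(1+\varepsilon)r}$. At most $2/\varepsilon+3$ of these are nonzero at any point, so $(\phi_a)$ is a bounded function with values in $\ell_2$. Let $\wt\psi+r$ be the largest $a$ with $T\phi_a\ge1/2$, and let $\wt\psi=0$ if there is none. Denote by $a^*$ the grid point in $[\psi,\psi+\varepsilon r)$, and by $A$ the set of grid points larger than $\psi+(2+\varepsilon)r$. When $|\wh\psi-\psi|\le r$, we have $\phi_{a^*}=1$ and $\phi_a=0$ for $a\in A$. Hence
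\[
\E\left[\Big((1-T\phi_{a^*})^2+\sum_{a\in A}(T\phi_a)^2\Big)\mathbf 1_\Ev\right]\le\left(\frac2\varepsilon+4\right)\prob{|\wh\psi-\psi|>r}~.
\]
If the sum of squares is less than $1/4$, then $\psi\le\wt\psi+r\le\psi+(2+\varepsilon)r$. Markov's inequality completes the proof.

Part (d) is proved in the Appendix.
\end{proof}

For tests, hypercontractivity absorbs the factor $4$, and we obtain the comparison announced in the introduction.

\begin{cor}
\label{cor:tests}
Let $t\ge3$. Inequality (\ref{eq:main}) holds for all $\Theta_0,\Theta_1\subset\R^d$. If both sets lie in a ball of radius $R$, then also
\[
n(\delta)\le\lambda+2\sqrt{\lambda t}+2t~,\qquad\text{where}\quad\lambda=(1+R^2)\left(1+\frac{14}t\right)\nu(\delta)~.
\]
\end{cor}

\begin{proof}
The lower bound holds because $\mathcal N(\mu,I)$ satisfies (\ref{eq:cov}). Let $\nu_0=\nu(\delta)$ be finite, and let $\phi_0:\R^d\to[0,1]$ be a test with errors at most $\delta$ based on the average of $\nu_0$ Gaussian observations. Put $\rho=t/(t+14)$, $\nu=\nu_0/\rho$ and
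\[
\phi(y)=\E\,\phi_0\Big(y+\sqrt{(1-\rho)/\nu_0}\,Z\Big)~.
\]
For $\mu\in\Theta_0$, Theorem \ref{thm:nelson} applied to $z\mapsto\phi_0(\mu+z/\sqrt{\nu_0})$ gives
\[
\E\,\phi(Y)^2\le\delta^{2/(1+\rho)}=\delta\,e^{-7t/(t+7)}\le\delta/8~.
\]
In the same way, $\E(1-\phi(Y))^2\le\delta/8$ for $\mu\in\Theta_1$. Take $T$ from Proposition \ref{prop:fixed} with $\delta/2$ in place of $\delta$. The test $\IND{T\phi\ge1/2}$ has errors at most $4\cdot\delta/8+\delta/2=\delta$. Conditions (ii) and (i) give the two stated sample sizes.
\end{proof}

Some loss at fixed $\delta$ is unavoidable. Let $X$ equal $\pm(1+a^2)/a$ with probability $a^2/(1+a^2)$ and $0$ otherwise, so that its mean is $\pm a$ and its variance is $1$. For $a=1/(2\sqrt n)$, the whole sample vanishes with probability at least $e^{-1/4}$. Every test of the sign then has error at least $0.38$, while the Gaussian error is below $0.31$.

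\subsection{Fewer observations than dimensions}
\label{sec:lower}

One might suspect that the assumptions on $R$ and $d$ only reflect our need for a center $x_0$. In fact they are nearly necessary.

\begin{theorem}
\label{thm:lower}
The following hold even if $n(\cdot)$ is defined using only distributions whose covariance is exactly $I$.
\begin{itemize}
\item[(a)] For every $a\in(0,1)$ there is $\eta>0$ such that, for all large $d$, some $\Theta_0,\Theta_1\subset\R^d$ satisfy
\[
\nu\big(e^{-d^a}\big)\le d^a\qquad\text{and}\qquad n(1/3)\ge d^{a+\eta}~.
\]
\item[(b)] Let $Q=1+R^2\ge4$ be a power of two. For every $k\ge2$, some subsets $\Theta_0,\Theta_1$ of a Euclidean ball of radius $R$ satisfy
\[
\nu\big(Q^{-k}\big)\le\left\lceil\frac{16\,k\log Q}{R^2}\right\rceil\qquad\text{and}\qquad n(1/3)\ge\frac k2~.
\]
\end{itemize}
\end{theorem}

Thus the factor $1+R^2$ in Corollary \ref{cor:tests} is optimal up to a logarithm. The Gaussian sample size at which the two models become equivalent, up to constants and the additive term $t$, lies between $d^{1-o(1)}$ and $d$. We do not know whether the $o(1)$ can be removed.

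The construction borrows an idea from the local decoding of Reed--Muller codes, see \cite{Yek12}. The points of a random line over a finite field are pairwise independent, so second moments cannot tell them from independent points. Yet the values of a low-degree polynomial on the line carry little information.

\begin{prop}
\label{prop:RM}
Let $Q\ge4$ be a power of two, and let $\mathcal C$ be a $k$-dimensional space of polynomials on $\F_Q^s$ of total degree at most $r\le Q/2$, with $k\ge1$. In dimension $d=Q^{s+1}$ there are two finite families of distributions, with covariance $I$ and means of norm $\sqrt{Q-1}$, such that:
\begin{itemize}
\item[(i)] the two sets of means can be tested from $\nu$ Gaussian observations with errors at most $Q^ke^{-\nu(Q-1)/8}$;
\item[(ii)] if $n(r+1)<k$, every test between the two families based on $n$ observations has error at least $3/8$ under one of the distributions.
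\end{itemize}
\end{prop}

\begin{proof}
Let $\chi:\F_Q\to\{-1,1\}$ be a nontrivial additive character. Index the standard basis of $\R^d$ by the pairs $(x,c)\in\F_Q^s\times\F_Q$. For $f\in\mathcal C$, define the unit vector
\[
v_f=d^{-1/2}\sum_{x,c}\chi(cf(x))\,e_{x,c}~.
\]
Averaging over $c$ shows that $\ip{v_f}{v_g}$ is the fraction of points at which $f=g$. For $f\ne g$ this is at most $r/Q\le1/2$, by the Schwartz--Zippel lemma.

Take independent uniform elements $u,w\in\F_Q^s$ and $c_\tau\in\F_Q$ for $\tau\in\F_Q$, and an independent Bernoulli variable $B$ of mean $1-1/Q$. Put $x_\tau=u+\tau w$, and let $P_f$ be the law of
\[
X=B\sqrt{\frac{d}{Q-1}}\sum_{\tau\in\F_Q}\xi_\tau~,\qquad\xi_\tau=\chi\big(c_\tau f(x_\tau)\big)\,e_{x_\tau,c_\tau}~.
\]
The $\xi_\tau$ are pairwise independent, with $\E\xi_\tau=v_f/\sqrt d$ and $\E\xi_\tau\xi_\tau^\top=I/d$. Therefore
\[
\mu_f:=\E X=\sqrt{Q-1}\,v_f~,\qquad\E XX^\top=\frac dQ\left(\frac Qd\,I+\frac{Q(Q-1)}{d}\,v_fv_f^\top\right)=I+\mu_f\mu_f^\top~,
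\]
and $\Cov(X)=I$. The two families are $\{P_f:\Lambda(f)=0\}$ and $\{P_f:\Lambda(f)=1\}$, for a nonzero linear form $\Lambda$ on $\mathcal C$ chosen below.

Since $|\mu_f-\mu_g|^2\ge Q-1$ for $f\ne g$, the vector $Y=\mu_f+Z/\sqrt\nu$ is at least as close to $\mu_g$ as to $\mu_f$ with probability at most $e^{-\nu(Q-1)/8}$. By the union bound, the nearest mean identifies $f$ with the error stated in (i).

For (ii), let $\omega$ collect the variables $u,w,(c_\tau),B$ of all $n$ observations. Its law does not depend on $f$. The restriction $\tau\mapsto f(u+\tau w)$ is a polynomial of degree at most $r$, and its coefficients are linear in $f$. Hence, given $\omega$, the sample depends on $f$ only through a space $L_\omega$ of linear forms of dimension at most $n(r+1)\le k-1$. A uniformly chosen nonzero form lies in $L_\omega$ with probability at most $1/Q$. We may therefore fix $\Lambda\neq0$ such that $\prob{\Lambda\in L_\omega}\le1/Q$.

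If $\Lambda\notin L_\omega$, some $g\in\mathcal C$ is annihilated by $L_\omega$ and has $\Lambda(g)=1$. The map $f\mapsto f+g$ is then a bijection between the two families that leaves the sample unchanged. So, with $f$ uniform in either family, the conditional law of the sample given such an $\omega$ is the same. The two average errors of any test thus sum to at least $1-1/Q\ge3/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For (b), apply Proposition \ref{prop:RM} to the affine functions of $k-1$ variables, with $r=1$.

For (a), fix $s\ge2$ so large that $b:=s-1-1/(2s)$ exceeds $a(s+3)$. Given $d$, let $\ell=\lfloor d^{a/b}\rfloor$, and let $Q$ be the power of two in $[\ell^{1+1/s},2\ell^{1+1/s})$. Let $\mathcal C$ consist of the polynomials of degree less than $\ell$ in each of $s$ variables, so that $k=\ell^s$ and $r=s(\ell-1)$. For large $d$ we have $r\le Q/2$ and $Q^{s+1}\le2^{s+1}\ell^{s+3}\le d$. Fill the unused coordinates with independent standard Gaussian variables.

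Since $k\log Q/Q\le\ell^{s-1-1/s}\log Q=o(d^a)$ and $Q\to\infty$, the error in (i) with $\nu=\lfloor d^a\rfloor$ is at most $e^{-d^a}$ for large $d$. By (ii), $n(1/3)\ge k/(r+1)\ge\ell^{s-1}/s$. As $a(s-1)/b=a+a/(2sb)$, the claim holds with $\eta=a/(4sb)$.
\end{proof}

\subsection{Kernels of order $m$ and functionals of a density}
\label{sec:kernels}

We return to the setting of \cite{JL16}, in which the $X_i$ take values in a measurable space $\mathcal X$. Let $h:\mathcal X^m\to\R^d$ be a symmetric square-integrable kernel with mean $m_h$ and Hoeffding projections $\pi_kh$. Suppose that bounds $\Cov(\pi_kh)\preceq\Gamma_k$ are known, with $\sum_k\Gamma_k$ positive definite, and for $b\ge m$ put
\[
S_b=\sum_{k=1}^m\binom mk^2\binom bk^{-1}\Gamma_k~.
\]

\begin{cor}
\label{cor:kernel}
Let $\theta\in(0,1]$, $\delta\in(0,1/2)$ and $V=\lceil C(d+t)/\theta^2\rceil$, and assume that $b=\lfloor n/V\rfloor\ge m$. Then the conclusions of Theorem \ref{thm:risks} hold for every target $\psi(m_h)$, with
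\[
Y\sim\mathcal N\big(m_h,(1+\theta)S_b/V\big)~.
\]
\end{cor}

\begin{proof}
The $U$-statistics of $h$ on $V$ disjoint blocks of size $b$ are i.i.d., with mean $m_h$ and covariance at most $S_b$ \citep{Hoe48}. Multiply them by $S_b^{-1/2}$. For large $C$, this sample of size $V$ satisfies condition (ii) of Proposition \ref{prop:fixed} with $\nu=V/(1+\theta)$.
\end{proof}

For a real kernel of variance at most $\sigma^2$ that is degenerate of order $q-1$, take $\theta=1$. Then $Y$ has variance of order $\sigma^2t^{q-1}/n^q$, and part (c) with $\wh\psi=Y$ returns the rate $\sigma(t/n)^{q/2}$ of \cite{JL16}, here with $\sigma$ known. For a nondegenerate kernel and $d+t=o(n)$, the leading term of $S_b/V$ is $m^2\Gamma_1/n$, the covariance in Hoeffding's central limit theorem. Procedures designed for that Gaussian limit can thus be imitated at finite $n$, including those with exponentially small error probabilities.

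The quantity $m_h$ is a polynomial functional of $P$. Since Theorem \ref{thm:main} does not involve the dimension, it applies to all functionals of a bounded density. Let $P_0$ be a probability measure on $\mathcal X$ such that $L_2(P_0)$ has a countable orthonormal basis $(e_j)$. The white noise model with signal $f$ is the sequence $Y=(Y_j)$, where $Y_j=\int fe_j\,dP_0+Z_j/\sqrt\nu$ and the $Z_j$ are independent standard Gaussian variables.

\begin{cor}
\label{cor:density}
Let $A\ge1$ and $\lambda=A\nu$. For every bounded measurable $H$-valued function $\phi$ of $Y$ there is a statistic $T\phi$ of $(N,X_1,\ldots,X_N)$ that satisfies the conclusions of Theorem \ref{thm:main} whenever $P$ has a density $f\le A$ with respect to $P_0$.
\end{cor}

The proof is in the Appendix. This comparison goes in one direction only and is weaker than the asymptotic equivalence of \cite{Nus96}. It needs no smoothness, however, whereas that equivalence fails for smoothness $1/2$ \citep{BZ98}.

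\section{Cluster analysis with heavy-tailed dissimilarities}
\label{sec:clust}

Because the loss in sample size is a factor $1+o(1)$, sharp thresholds carry over from the Gaussian model. We illustrate this with a clustering problem.

Suppose that $J$ items form two clusters, encoded by $z\in\{-1,1\}^J$. Each of $n$ independent experiments gives a table $X=(X_{jk})_{j<k}$ of centered dissimilarities, with
\[
\E X_{jk}=-\beta z_jz_k
\]
for a known $\beta>0$. We assume only (\ref{eq:cov}), in dimension $d=\binom J2$. Put $\gamma=n\beta^2J$.

Averaging the tables can fail badly. Let the noise be $\sqrt{n/\log J}\,(w_jw_k)_{j<k}$ with probability $(\log J)/n$ and zero otherwise, where $w$ is a uniform sign vector. Its covariance is $I$. The average then contains about $\log J$ spurious partitions, each stronger than the true one by the factor $\sqrt{J/(\gamma\log J)}$.

For Gaussian noise, exact recovery has the threshold $\gamma=2\log J$, see \cite{Ban18}. For fixed $\gamma$ and uniform $z$, \cite{DAM17} show that the least mean squared error in estimating $z_jz_k$ tends to $1-\rho(\gamma)^2$. Here $\rho(\gamma)$ is the largest solution of
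\[
\rho=\E\tanh\big(\gamma\rho+\sqrt{\gamma\rho}\,g\big)~,\qquad g\sim\mathcal N(0,1)~.
\]
The function $\rho$ is continuous, and it is positive exactly when $\gamma>1$.

\begin{cor}
\label{cor:clust}
Let $J\to\infty$.
\begin{itemize}
\item[(a)] If $\gamma$ is fixed and $n/J\to\infty$, then
\[
\inf_{\wt\psi}\ \sup_{z,P}\ \frac1d\sum_{j<k}\E\big(\wt\psi_{jk}-z_jz_k\big)^2\longrightarrow1-\rho(\gamma)^2~.
\]
\item[(b)] If $\gamma=\gamma_0\log J$ with $\gamma_0>2$ fixed, and $n/(J\log J)\to\infty$, then some estimator recovers the partition with probability tending to one, uniformly in $z$ and $P$.
\end{itemize}
\end{cor}

In both parts $n$ may be much smaller than $d$.

\begin{proof}
In both cases $R^2=\beta^2d\le\gamma J/(2n)\to0$. For any fixed $\theta<1$, condition (i) of Proposition \ref{prop:fixed} therefore holds for large $J$ with $\nu=\theta n$ and $\delta=1/n$.

(a) The lower bound is the Bayes risk under Gaussian noise. The Gaussian posterior mean of $(z_jz_k)_{j<k}$ is equivariant under sign changes, so its risk does not depend on $z$. Apply Theorem \ref{thm:risks}(a) to it, in the cube $[-1,1]^d$ with the norm $|\cdot|/\sqrt d$. The upper limit of the minimax risk is then at most $1-\rho(\theta\gamma)^2$. Let $\theta\to1$.

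(b) Choose $\theta<1$ and $\varepsilon\in(0,1/2)$ with $\theta\gamma_0(1-\varepsilon)>2$. Moving $l$ items changes $\mu$ by a vector of squared norm $4\beta^2l(J-l)$. The Gaussian maximum likelihood partition is thus wrong with probability at most
\[
\sum_{1\le l\le J/2}\binom Jl e^{-\theta\gamma l(1-l/J)/2}\le\sum_{l\ge1}J^{\,l(1-\theta\gamma_0(1-\varepsilon)/2)}+2^Je^{-\theta\gamma\varepsilon J/4}~,
\]
where the sum was split at $l=\varepsilon J$. This tends to zero, and Theorem \ref{thm:risks}(b) applies.
\end{proof}

\section{Appendix}

\subsection{Tools}

Bernstein's inequality \citep[Chapter 2]{BLM13} gives, for a Poisson variable $N$ of mean $\lambda$ and all $u>0$,
\begin{equation}
\label{eq:poistail}
\prob{N>\lambda+\sqrt{2\lambda u}+u}\le e^{-u}~.
\end{equation}
We use (\ref{eq:LM}) in the following form.

\begin{theorem}[\citealp{LM19}]
\label{thm:LM}
There is a numerical constant $C_0$ such that, for $\delta\in(0,1/2)$ and $n\ge C_0t$, some estimator $\wh\mu$ satisfies
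\[
\prob{|\wh\mu-\mu|^2>C_0(d+t)/n}\le\delta/2
\]
for every distribution on $\R^d$ with $\Cov(X)\preceq I$.
\end{theorem}

\begin{theorem}[\citealp{Nel73}]
\label{thm:nelson}
Let $Z,Z'$ be independent standard Gaussian vectors, let $\rho\in[0,1]$, and let $g$ be bounded and measurable. Then
\[
\E\left[\Big(\E\big[g(\sqrt\rho\,Z+\sqrt{1-\rho}\,Z')\mid Z\big]\Big)^2\right]\le\big(\E|g(Z)|^{1+\rho}\big)^{2/(1+\rho)}~.
\]
\end{theorem}

\begin{theorem}[\citealp{Sch38}]
\label{thm:schoenberg}
For every separable Hilbert space $H$ and $s>0$, there is a map $\kappa$ from $H$ into a separable Hilbert space such that $\ip{\kappa(a)}{\kappa(b)}=e^{-\|a-b\|^2/s^2}$ for all $a,b\in H$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:risks}(d)}

Let $k$ be the largest integer with $256^k\le\alpha^{-1/2}$. If $k=0$, then $600\sqrt\alpha>1$ and there is nothing to prove, so assume $k\ge1$. Take $\kappa$ from Theorem \ref{thm:schoenberg} with $s^2=2^{15}r^2$, and note that $s<200r$. The quantity $\|\kappa(a)-\kappa(b)\|^2$ is always at most $2$. It is at most $2^{-14}$ if $\|a-b\|\le r$, and at least $1$ if $\|a-b\|\ge s$.

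Put $\xi=\kappa\circ\wh\psi$. For $a\in H$ define, using Hilbert tensor powers,
\[
S(a)=\max_{k\le l\le2k}\Big\|T\big[(\xi-\kappa(a))^{\otimes l}\big]\Big\|~.
\]
Call $a$ \emph{plausible} if $S(a)<8^{-k}$. Expanding the tensor powers shows that $S$ is continuous, so the plausible points form an open set. Let $\wt\psi$ be the first plausible point of a fixed dense sequence in $H$, or $0$ if there is none.

We first show that two plausible points $a,b$ satisfy $\|a-b\|<s$. Otherwise the vector $w=(\kappa(b)-\kappa(a))/\|\kappa(b)-\kappa(a)\|^2$ has norm at most one. The real function $u=\ip{\xi-\kappa(a)}{w}$ satisfies $1-u=-\ip{\xi-\kappa(b)}{w}$. Pairing with $w^{\otimes l}$ gives
\[
|T[u^l]|<8^{-k}\quad\text{and}\quad|T[(1-u)^l]|<8^{-k}\qquad\text{for }k\le l\le2k~.
\]
Since $T$ is linear and fixes constants,
\[
1=\sum_{j=0}^{2k}\binom{2k}{j}\,T\big[u^j(1-u)^{2k-j}\big]~.
\]
For $j\ge k$, the function $u^j(1-u)^{2k-j}$ is a combination of $u^k,\ldots,u^{2k}$ whose coefficients have absolute sum at most $2^k$. For $j<k$ the same holds with powers of $1-u$. The right-hand side is therefore less than $4^k2^k8^{-k}=1$ in absolute value, a contradiction.

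It follows that $\|\wt\psi-\psi\|<s$ whenever $\psi$ is plausible. By Markov's inequality and (\ref{eq:transfer}),
\begin{align*}
\prob{S(\psi)\ge8^{-k},\ \Ev}&\le64^k\sum_{l=k}^{2k}\E\|\xi(Y)-\kappa(\psi)\|^{2l}\le64^k\sum_{l=k}^{2k}\big(2^{-14l}+2^l\alpha\big)\\
&\le2\cdot256^{-k}+2\cdot256^k\alpha\le514\sqrt\alpha~.
\end{align*}
Adding the probability of the complement of $\Ev$ concludes the proof.

\subsection{Proof of Corollary \ref{cor:info}}

We pass from the $\chi^2$ divergence to relative entropy as in \cite{MP18}. Take two priors on the distributions satisfying (\ref{eq:second}). Let $L_0,L_1$ be the resulting laws of the Poisson sample, and let $G_0,G_1$ be those of $Y$. For bounded real $\phi$, Theorem \ref{thm:main} gives
\[
2\int\phi\,dG_1-\int\phi^2\,dG_0\le2\int T\phi\,dL_1-\int(T\phi)^2\,dL_0\le1+\chi^2(L_1\|L_0)~.
\]
The supremum of the left-hand side over $\phi$ is $1+\chi^2(G_1\|G_0)$. Hence $\chi^2(G_1\|G_0)\le\chi^2(L_1\|L_0)$. This applies also when the prior with index $0$ is replaced by a mixture of the two priors. Now
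\[
\mathrm{KL}(L_1\|L_0)=\int_0^1\chi^2\big(L_1\,\|\,uL_0+(1-u)L_1\big)\,\frac{du}{u}~,
\]
as one sees by applying the identity $\int_0^1\frac{u(y-x)^2}{x+u(y-x)}\,du=y-x+x\log(x/y)$ to the densities. The same formula holds for $G_1$ and $G_0$, so $\mathrm{KL}(G_1\|G_0)\le\mathrm{KL}(L_1\|L_0)$. Finally, let the priors with indices $0$ and $1$ be the law of $P$ and its conditional law given $W$, and average over $W$.

\subsection{Proof of Corollary \ref{cor:density}}

If the basis is finite, the argument below reduces to a single application of Theorem \ref{thm:main}, so suppose it is infinite. Define
\[
\phi_d(y_1,\ldots,y_d)=\E\,\phi\big(y_1,\ldots,y_d,Z_{d+1}/\sqrt\nu,Z_{d+2}/\sqrt\nu,\ldots\big)~.
\]
By martingale convergence, $\phi_d\to\phi$ almost surely when the signal is zero. By the Cameron--Martin theorem, the same holds for every signal $f\in L_2(P_0)$. Since $\phi$ is bounded, the convergence is also in mean square.

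If $f\le A$, then $\E\big(\sum_{j\le d}w_je_j(X)\big)^2\le A|w|^2$. The vectors $(e_j(X_i))_{j\le d}$ thus satisfy (\ref{eq:second}) with $x_0=0$. Let $T\phi_d$ be the statistic (\ref{eq:defT}) built from them. It does not change if $\phi_d$ is regarded as a function of more than $d$ coordinates. Theorem \ref{thm:main}, applied to $\phi_d-\phi_{d'}$, then shows that $(T\phi_d)$ is a Cauchy sequence in mean square under every density $f\le A$.

Choose a subsequence that converges almost surely under $f\equiv1$, and call its limit $T\phi$. The law of the Poisson sample under any other density is absolutely continuous with respect to its law under $f\equiv1$. Hence $T\phi$ is the mean square limit of $T\phi_d$ under every $f\le A$, and both conclusions of Theorem \ref{thm:main} pass to the limit.

\end{document}
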